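# Almost Sortable Markets: The Limits of Multidimensional Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Safak (2020) shows that strict complementarities force global sorting whenever global sorting is feasible. I determine what survives when it is almost feasible and only the signs of the complementarities are known. Suppose that each of $d\ge2$ firm attributes complements its own worker attribute and no other. Replacing a single worker can move all $d$ Kendall correlations of the unique optimal matching from $1$ to $-1+2/d+O(1/n)$, where $n$ is the number of couples. The limit $-1+2/d$ is the lowest possible average. For large markets whose two sides approach a common distribution with continuous marginals, I characterize all limits of optimal matchings. They are the *serially sorted* matchings: couples form a queue, and each couple is matched by rank in one attribute, in which it is also positively sorted with everyone behind it. The characterization extends to every sign pattern, provided that the limit market has continuous marginals and admits global sorting. Finally, in the $d$-attribute model, suppose that the two sides differ by one agent. The worst-case number of couples who lie on opposite sides of a cutoff in every attribute is then between constant multiples of $n^{1-1/\max\{2,2d-3\}}$ and $n^{1-1/(2d+1)}$.

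## Introduction

Becker (1973) derives positive sorting from the sign of a cross-partial derivative. His prediction does not require knowledge of the strength of complementarity or of the distribution of types. Safak (2020) asks what signs imply when agents have several attributes, and his Proposition 1 gives two answers. Every optimal matching satisfies a pairwise restriction called *weak sorting*. Moreover, if it is feasible to sort all complementary attributes at once, then every optimal matching does so. This second pattern is called *global sorting*.

Exact feasibility is demanding. With continuous attributes, it requires the two sides to have the same copula. One would therefore like to strengthen the result, so that a market that almost admits global sorting is almost globally sorted. This paper shows how much of that statement is true.

Consider firms and workers with a cognitive skill and a social skill, and let output be $x_1y_1+x_2y_2$. Each side has the types $(10,9)$, $(20,1)$ and $(30,8)$, so each firm hires its twin. Now replace worker $(10,9)$ by worker $(40,2)$. The unique optimum changes as follows.

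| Firms | (10, 9) | (20, 1) | (30, 8) |
|---|---|---|---|
| Matched worker before | (10, 9) | (20, 1) | (30, 8) |
| Matched worker after | (20, 1) | (30, 8) | (40, 2) |

Social skills are now sorted negatively. Proposition 1 shows that this is not a small-market effect and that no attribute need be spared. With $d$ attributes, one replacement can bring every Kendall correlation close to $-1+2/d$, however large the market is. Weak sorting rules out any lower average.

It may then seem that approximate feasibility adds nothing to weak sorting. Proposition 2, the main result, shows that it does and identifies exactly what it adds. In the limit, almost every firm has the same rank as its worker in *at least one* attribute. The attribute may vary across couples, subject to a priority rule that I call serial sorting. Conversely, every serially sorted matching can be generated by a number of exceptional agents that grows arbitrarily slowly. No stronger limiting prediction follows from signs. Proposition 3 treats arbitrary sign patterns. Proposition 4 gives finite-market upper and lower bounds, both with exponent $1/(2d+O(1))$.

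The closest earlier results assume exact feasibility or control the output function. Cuesta-Albertos et al. (1993) and Puccetti and Scarsini (2010) establish the optimality of coordinatewise sorting under a common copula for quadratic costs. Alfonsi and Jourdain (2014) treat separable costs. Optimal matchings are stable when costs converge uniformly (Villani, 2009, Chapter 5), and Ford (2026) gives quantitative estimates for quadratic costs. Lindenlaub (2017) and Boerma et al. (2025) obtain comparative statics in smooth multidimensional markets. These stability and comparative-statics results are not uniform over a sign class.

Carlier et al. (2010) fix the distributions and let the weights on the attributes dominate one another. Under non-atomicity conditions they obtain the Knothe–Rosenblatt matching in the limit. My constructions borrow the idea of successively dominating weights, but here the dominant attribute changes from couple to couple. Most of the work lies in showing that no other limits are possible.

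## 1 The Matching Model with Misfits

*Agents:* A finite market has $n$ firms and $n$ workers with types in $\mathbb R^d$, where $d\ge2$. It is *tie-free* if no two agents on the same side share a value of any attribute.

*Matching Distribution:* A matching is a list of couples $(x,y)$ that uses every agent once. I identify it with its empirical distribution. The set of distributions with marginals $F$ and $G$ is $\mathcal M(F,G)$. Limits of distributions are weak limits.

*Output Function:* Let $\mathcal Q$ be the class of functions
$$Q(x,y)=\sum_{i=1}^dQ_i(x_i,y_i)+u(x)+v(y)$$
with every $Q_i$ strictly supermodular. Equivalently, $Q$ is strictly supermodular in each $(x_i,y_i)$ and modular in $(x_i,y_j)$ for $i\ne j$. This is Safak's strictly $P,N$ modular class for $P=\{(i,i):i\le d\}$ and $N=\emptyset$. Since everyone is matched, I drop the normalization $Q>0$.

*Planner's Problem:* A matching is optimal if it maximizes total output.

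**Definition 1.** Two couples are *concordant* in attribute $i$ if $(x_i-x_i')(y_i-y_i')>0$. A matching satisfies *global sorting* if these products are nonnegative for all attributes and all pairs of couples. It satisfies *weak sorting* if no pair has all $d$ products nonpositive and one negative.

**Theorem 1 (Safak, 2020, Proposition 1).** *In a finite market with $Q\in\mathcal Q$, every optimal matching satisfies weak sorting. If some matching satisfies global sorting, then every optimal matching does.*

The class $\mathcal Q$ is invariant under strictly increasing rescaling of any attribute on either side. A tie-free market admits global sorting exactly when such rescalings make the two lists of types identical. This suggests a measure of distance from feasibility.

**Definition 2.** A market has *at most $k$ misfits* if its two lists of types coincide after deleting at most $k$ agents from each side.

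In a tie-free matching, Kendall's correlation $\tau_i$ is twice the share of pairs of couples that are concordant in attribute $i$, minus one.

**Proposition 1 (One Misfit).** *Let $n\ge2$ and $Q(x,y)=x\cdot y$. There is a tie-free market with identical sides in which replacing one worker produces a tie-free market whose unique optimal matching satisfies*
$$\left|\tau_i-\left(-1+\frac2d\right)\right|\le\frac4n\qquad\text{for every }i.$$
*In every tie-free market and for every $Q\in\mathcal Q$, optimal matchings satisfy $\frac1d\sum_i\tau_i\ge-1+\frac2d$.*

Thus, with three or more attributes, all the correlations can be negative although all complementarities are positive and the two sides differ by one person.

**Remark 1.** The construction uses widely spread attribute values, so complementarity is very uneven in rank units. Some unevenness is necessary. Suppose that types lie in $[0,1]^d$ and that each $Q_i$ is smooth with cross-partial in $[1,\Lambda]$. Up to one-sided terms, $-Q_i$ then lies between $(x_i-y_i)^2/2$ and $\Lambda(x_i-y_i)^2/2$. With $k$ misfits, every optimum therefore satisfies $\int|x-y|^2dM\le\Lambda dk/n$. The question here is what can be said without knowing $\Lambda$.

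## 2 Sorting in Large Markets

Let $\mu$ be a distribution on $[0,1]^d$ with uniform one-dimensional marginals, so that attributes are measured in ranks. It need not have a density.

**Definition 3 (Serial Sorting).** A matching $M\in\mathcal M(\mu,\mu)$ is *serially sorted* if there is a joint distribution of a couple $(x,y)\sim M$, a queue position $\lambda$ uniform on $[0,1]$, and a key attribute $\kappa\in\{1,\dots,d\}$ with the following properties. For any $(x,y,\lambda,\kappa)$ and $(x',y',\lambda',\kappa')$ in its support,

**(a)** $x_\kappa=y_\kappa$; and

**(b)** $(x'_\kappa-x_\kappa)(y'_\kappa-y_\kappa)\ge0$ whenever $\lambda<\lambda'$.

Ties aside, global sorting requires two couples to be concordant in every attribute. Weak sorting requires concordance in one attribute, which may depend on both couples. Under serial sorting, the couple that stands first in the queue determines the attribute.

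**Example 1.** Let $\mu$ be uniform on the square. Match each firm with the worker who shares its attribute farthest from $1/2$ and has the other attribute reflected about $1/2$. Place more extreme firms earlier in the queue. This matching is serially sorted, although neither attribute is sorted throughout the market.

**Example 2.** For the same $\mu$, let $y=(1-x_2,x_1)$. The two products in Definition 1 sum to zero, so weak sorting holds. Serial sorting fails because almost no couple has equal ranks in either attribute.

**Proposition 2 (Limits of Optimal Matchings).** *For $M\in\mathcal M(\mu,\mu)$, the following are equivalent.*

**(a)** *$M$ is a limit of optimal matchings of finite markets, each with its own output function in $\mathcal Q$.*

**(b)** *$M$ is serially sorted.*

**(c)** *For every sequence of positive integers $k_n\to\infty$, $M$ is a limit of unique optimal matchings of tie-free markets with $n$ couples, at most $k_n$ misfits, and smooth output functions in $\mathcal Q$.*

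Part (a) allows every agent's type to be perturbed. Part (c) shows that a slowly growing number of misfits already produces all the same limits. In particular, the prediction covers sampling error.

**Corollary 1.** *Consider finite markets in $[0,1]^d$ whose firm and worker distributions both converge to $\mu$, as they do almost surely for independent samples from $\mu$. Then*
$$\int\min_i|x_i-y_i|\,dM\longrightarrow0,$$
*uniformly over $Q\in\mathcal Q$ and over optimal matchings $M$.*

Next, consider Safak's general model. The two sides may have different numbers of attributes. Output is *strictly $P,N$ modular* if it is strictly supermodular in the attribute pairs in $P$, strictly submodular in those in $N$, and modular in all other firm–worker pairs. Regard $P\cup N$ as the edge set of a bipartite graph on the attributes.

**Proposition 3 (Arbitrary Signs).** *Suppose that this graph has $d\ge1$ components and no isolated vertex. Let $F$ and $G$ have continuous one-dimensional marginals. Suppose that some matching in $\mathcal M(F,G)$ sorts all pairs in $P$ positively and all pairs in $N$ negatively.*

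**(a)** *After reversing some attributes, all complementarities are positive, and almost every agent has a single rank common to all of its attributes in a given component. The resulting rank vectors in $[0,1]^d$ have the same distribution on both sides.*

**(b)** *A matching $M\in\mathcal M(F,G)$ is a limit of optimal matchings of finite markets with strictly $P,N$ modular outputs if and only if the induced matching of rank vectors is serially sorted.*

For a connected graph, serial sorting is global sorting, so Safak's prediction survives approximation. With several components, each couple is guaranteed equal ranks in only one of them.

## 3 Mismatch in Every Attribute

Return to the class $\mathcal Q$, and let cutoffs $\zeta_1,\dots,\zeta_d$ divide each attribute into low and high values.

**Definition 4.** A couple is *opposite* if $(x_i-\zeta_i)(y_i-\zeta_i)<0$ for all $i$. Let $\Phi_d(n,k)$ be the largest number of opposite couples in an optimal matching. The maximum is over all cutoffs, all $Q\in\mathcal Q$, and all markets with at most $n$ couples and at most $k$ misfits.

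In the construction for Proposition 1, one misfit puts *every* couple on opposite sides of zero in $d-1$ attributes. Mismatch in all $d$ attributes is much rarer.

**Proposition 4 (Rates).** *For each $d\ge2$, there are $c_d,C_d>0$ such that, for $1\le k\le n$,*
$$c_d\left(\frac kn\right)^{1/\max\{2,\,2d-3\}}\le\frac{\Phi_d(n,k)}n\le C_d\left(\frac kn\right)^{1/(2d+1)}.$$

The upper bound uses no information about the strength of complementarity. The lower bound shows that its exponent is asymptotically correct as $d$ grows. I do not determine the exact exponent for fixed $d$.

## Appendix: Proofs

### Preliminaries

Fix a finite set of values for each attribute. A *move* $s\to t$ is an ordered pair of distinct values of one attribute. It *contains* $s'\to t'$ if the two have the same direction and the interval of the second lies in that of the first. Two moves *overlap* if their intervals share an interior point.

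Assign a nonnegative *toll* to each move. Let $c_i(s,t)$ be the sum of the tolls of all moves contained in $s\to t$, with $c_i(s,s)=0$. Put $c(x,y)=\sum_ic_i(x_i,y_i)$. A move then costs at least as much as any collection of non-overlapping moves that it contains. The following is a form of the standard decomposition of Monge matrices (Rudolf and Woeginger, 1995).

**Lemma 1.** *On the finite grid, every $Q\in\mathcal Q$ equals $-c$ plus one-sided terms, for some strictly positive tolls. Conversely, for nonnegative tolls and $\rho>0$, some smooth $Q\in\mathcal Q$ equals $-c-\rho|x-y|^2$ on the grid.*

*Proof.* Put $c_i(s,t)=Q_i(s,s)-Q_i(s,t)+b(t)-b(s)$. For adjacent values, $c_i(s,t)+c_i(t,s)>0$. Choose the increments of $b$ to make these two terms equal, and use them as tolls. For nonadjacent $s,t$, let $s',t'$ be their respective neighbors inside the interval, and use the toll
$$c_i(s,t)-c_i(s',t)-c_i(s,t')+c_i(s',t').$$
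It is positive by strict supermodularity. Induction and inclusion–exclusion give the representation.

Conversely, an upward move $s\to t$ contributes a nonnegative multiple of $-\mathbf 1\{x_i\le s\}\mathbf 1\{y_i\ge t\}$ to $-c$, and this function is supermodular. Downward moves are symmetric. Replace the indicators by smooth monotone functions with the same values on the grid. The quadratic term supplies strictness. ∎

Call two tie-free lists of couples *similar* if, in each attribute, they order their firms alike and their workers alike. By rescaling, if one is optimal for no $Q\in\mathcal Q$, the same holds for the other.

**Lemma 2.** *Let $(x^r,y^r)$, $1\le r\le n$, be a tie-free list. Suppose that each couple $r$ is concordant with all later couples in some attribute $\kappa(r)$. Then the list is the unique optimum for a smooth $Q\in\mathcal Q$.*

*Proof.* With $\kappa=\kappa(r)$, define
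$$Q^r(x,y)=\mathbf 1\{x_\kappa\ge x^r_\kappa\}\mathbf 1\{y_\kappa\ge y^r_\kappa\}+\mathbf 1\{x_\kappa>x^r_\kappa\}\mathbf 1\{y_\kappa>y^r_\kappa\}.$$
Among the agents of couples $r,\dots,n$, the same number $h$ of firms and of workers lie above couple $r$ in attribute $\kappa$. These agents produce at most $2h+1$ under $Q^r$. The list attains this bound, and attaining it requires keeping couple $r$.

Take another matching and let $r$ be the first couple it breaks. It gains nothing under $Q^1,\dots,Q^{r-1}$, loses at least one under $Q^r$, and gains at most $2n$ under each later function. Hence it is strictly worse under $\sum_r(4n)^{-r}Q^r$. Smooth the indicators as in Lemma 1 and add a sufficiently small positive multiple of $x\cdot y$. ∎

### Proof of Proposition 1

Let $\kappa(0),\kappa(1),\dots$ cycle through $1,\dots,d$. Start with $\sigma^0=(1,\dots,1)$, and obtain $\sigma^{r+1}$ from $\sigma^r$ by changing every sign except the one in position $\kappa(r)$. Put $e_i^0=0$ and $e_i^{r+1}=\mathbf 1\{i=\kappa(r)\}-e_i^r$, so that $|e_i^r|\le r$. With $\Lambda=4nd$, define
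$$z_i^r=\sigma_i^r\Lambda^{e_i^r-3nr},\qquad 0\le r\le n.$$
Each $|z_i^r|$ falls by a factor of at least $\Lambda$ when $r$ increases. Initially both sides have types $z^0,\dots,z^{n-1}$. Replace worker $z^0$ by $z^n$.

The matching $(z^r,z^{r+1})$, $0\le r<n$, is the unique optimum. To see this, let $r$ be the first couple broken by another matching, and put $p=z^r_{\kappa(r)}z^{r+1}_{\kappa(r)}>0$. Every other product $z_i^az_i^b$ with $a\ge r$ and $b\ge r+1$ has absolute value at most $p/\Lambda$. The other matching therefore loses at least $p-2ndp/\Lambda>0$.

For $r<r'$, the difference between the two firms in attribute $i$ has sign $\sigma_i^r$, and the difference between their workers has sign $\sigma_i^{r+1}$. The couples are thus concordant exactly in attribute $\kappa(r)$. Attribute $i$ has $n_i=\sum_{r<n:\,\kappa(r)=i}(n-1-r)$ concordant pairs. These numbers sum to $\binom n2$ and satisfy $n_1\ge\dots\ge n_d\ge n_1-(n-1)$. The estimate follows from $\tau_i=2n_i/\binom n2-1$.

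Finally, weak sorting in a tie-free market makes every pair concordant in at least one attribute. This gives $\sum_i\tau_i\ge2-d$. ∎

### Proof of Proposition 2

Clearly (c) implies (a). For the other implications, I view $M$ as the law of one step of a stationary process. Beiglböck (2015) uses a related dynamical viewpoint to study cyclical monotonicity for a fixed cost.

**A pool of trajectories.** Since the marginals of $M$ agree, there is a stationary Markov chain $Z_0,Z_1,\dots$ whose *steps* $(Z_r,Z_{r+1})$ have law $M$. Write $\underline Z_i=\liminf_rZ_{r,i}$ and $\overline Z_i=\limsup_rZ_{r,i}$. Draw infinitely many independent trajectories. Almost surely, the following hold.

**(G1)** All steps lie in $\operatorname{supp}M$. Different trajectories share no value in any attribute. The empirical distributions of the first steps converge to $M$.

**(G2)** Each trajectory satisfies $\underline Z_i\le Z_{r,i}\le\overline Z_i$ for all $r$ and $i$. Along some sequence of times $m\to\infty$, we have $Z_m\to Z_0$, with $Z_{m,i}=Z_{0,i}$ for every $i$ such that $Z_{0,i}\in\{\underline Z_i,\overline Z_i\}$.

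**(G3)** For each trajectory and each $m$, there is a sequence of distinct other trajectories, called *copies*, whose vectors $(Z_0,\dots,Z_m,\underline Z,\overline Z)$ converge to its own and satisfy the same equalities between entries. Each $Z_{r,i}$ with $r\le m$ is strictly monotone along the copies.

Property (G1) follows from atomless marginals and the law of large numbers. For (G2), note that $\underline Z$ and $\overline Z$ are shift invariant. Apply Poincaré recurrence to the countably many events that specify a rational box containing $Z_0$ and which of its coordinates equal their lower or upper limits. By stationarity, every $Z_r$ is also a limit point of its trajectory.

For (G3), restrict the law of the vector to each of the finitely many patterns of equalities. Almost every vector lies in the support of the restriction for its own pattern, and the pool visits each rational box of positive restricted measure infinitely often. Then pass to a subsequence that is monotone in each entry. It is strictly monotone by (G1).

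Call $Z_0,\dots,Z_m$ a *window*. If attribute $i$ takes value $p$ in the window, write $p(t)$ for the corresponding value in copy $t=0,1,\dots$. This is well defined because copies preserve equalities. The values $p(t)$ form the *cluster* of $p$. Given finitely many windows from different trajectories, we may discard initial copies so that different clusters lie in disjoint, arbitrarily short intervals.

**(b) implies (c).** Attach a label $(\lambda,\kappa)$ to every step in the pool, using the conditional law from Definition 3. Almost surely, all labelled steps lie in the support of the joint law, and steps on different trajectories have different values of $\lambda$.

Take $k=\min\{k_n,n\}$ independent windows whose numbers of steps sum to $n$ and differ by at most one. The average of a bounded function over these steps has its $M$-mean and variance $O(1/k)$. We can therefore choose realizations whose empirical distributions converge to $M$.

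For each window, choose copies within distance $1/n$, and let $z^r$ be the point at time $r$ in copy $r$. Form the couples $(z^r,z^{r+1})$, $0\le r<m$. The combined market is tie-free, and its matching converges to $M$. Deleting the first firm and last worker from each window leaves identical sides, so there are at most $k$ misfits.

Compare this list with the list that takes the whole of step $r$ from copy $r$. The firms are the same, and a worker's value $p(r+1)$ becomes $p(r)$. Clusters are monotone and disjoint, so the two lists are similar. When ordered by $\lambda$, the second list satisfies the hypothesis of Lemma 2. Hence so does the first, which proves (c).

**(a) implies (b).** A *leader* of a finite set of couples is a member $(x,y)$ such that, for some $i$, we have $x_i=y_i$ and $(x_i'-x_i)(y_i'-y_i)\ge0$ for all members $(x',y')$.

*Claim. Every nonempty finite set of first steps in the pool has a leader.*

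Given the claim, remove leaders successively from the first steps of the first $n$ trajectories. Label the $r$th with $\lambda=r/n$ and with an attribute $\kappa$ in which it leads. A subsequence of the labelled empirical distributions converges. Its limit has marginal $M$ and uniform $\lambda$. Violations of either condition in Definition 3 form an open set of points or of pairs, so the support of the limit contains none. This proves (b).

To prove the claim, suppose that some such set has no leader. I construct a tie-free list in $\operatorname{supp}M$ that is optimal for no $Q\in\mathcal Q$. Every matching sufficiently close to $M$ contains a similar sublist and so cannot be optimal. This contradicts (a).

*Step 1: Choosing trajectories.* Take the trajectories of the leaderless set and add one sufficiently close copy of each. Let $H$ be the size of this family. For every member and every attribute $i$, at least one of the following holds:

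- **(I)** $Z_{0,i}$ lies strictly between the lower and upper limits of another member;
- **(II)** $Z_{0,i}\ne Z_{1,i}$ and $Z_{0,i}\in\{\underline Z_i,\overline Z_i\}$.

Indeed, consider an original member. If $Z_{0,i}=Z_{1,i}$, the absence of a leader means that another first step jumps strictly over this value. Then (I) holds for the member and its copy. If $\underline Z_i<Z_{0,i}<\overline Z_i$, the member and its copy supply (I) for each other. In the remaining case, both satisfy (II). Assign each member and attribute to one case that applies.

*Step 2: Choosing windows.* In case (I), the other member is infinitely often on each side of $Z_{0,i}$ and never equals it. Select $2H+1$ of its steps that jump upward over this value and $2H+1$ that jump downward. Choose an open *protected interval* around $Z_{0,i}$ whose closure lies strictly inside all these jumps. Some first step changes an attribute by an amount $\ell>0$, since otherwise a leader would exist. Make all protected intervals shorter than $\ell/2$.

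By (G2), each member has a window $Z_0,\dots,Z_m$, with its own $m\ge2$, that contains all its selected steps and ends as follows. In case (I), $Z_{m,i}$ lies in the protected interval around $Z_{0,i}$. In case (II), $Z_{m,i}=Z_{0,i}$.

Take copies of these windows so close that values move by less than $\ell/8$, selected jumps still contain their protected intervals, and every value inside a protected interval has its whole cluster inside it.

*Step 3: The list and its rematching.* For each member, choose distinct copy indices $t_0,\dots,t_{2m-1}$ with
$$t_0<t_1<\dots<t_m>t_{m+1}>\dots>t_{2m-1}>t_{2m}:=t_0.$$
Couple $a$ is step $a\bmod m$ of copy $t_a$, where couples are indexed modulo $2m$. The combined list is tie-free and lies in $\operatorname{supp}M$.

For $a=1,\dots,2m$, rematch the firm of couple $a$ with the worker of couple $a-1$. Consider one attribute. In case (I), the two new moves with $a\in\{m,2m\}$ lie in a protected interval. Call them *closing* moves. There are at most $2H$ of them.

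Every other new move has the form $p(t_a)\to p(t_{a-1})$. Call these moves *short*. Within a cluster, short moves of the same direction come from the same half of the index sequence, and so do not overlap. Consequently, any move is contained in at most one short move.

*Step 4: A short move that lies in no protected interval is contained in an old move.* By symmetry between the halves, let $1\le a\le m$. Write $p_r=Z_{r,i}$, so that the move lies in the cluster of $p=p_a$. Reversing the attribute if necessary, assume $p(t_0)>\dots>p(t_m)$. The short move is then upward.

Old couples $0,\dots,m-1$ follow the values $p_0,\dots,p_m$. In case (I), put $m^*=m$. In case (II), old couple $m$ continues from $p_m=p_0$ to $p_1$. In that case put $m^*=m+1$ and redefine $p_{m+1}=p_1$.

Suppose that $p_r<p$ for some $r<a$, and take the last such $r$. Old couple $r$ starts below the cluster. It ends either above the cluster or at $p(t_r)\ge p(t_{a-1})$, so it contains the short move.

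Suppose that $p_{r+1}>p$ for some $a\le r<m^*$, and take the first such $r$. Old couple $r$ ends above the cluster. It starts either below the cluster or at $p(t_r)\le p(t_a)$, so it also contains the short move.

Otherwise, $p_r\ge p$ for $r\le a$ and $p_r\le p$ for $a\le r\le m^*$. In case (I), this gives $p_m\le p\le p_0$, which puts the cluster in a protected interval. In case (II), it gives $p_0=p_1=p$. Both are contradictions.

*Step 5: Comparing costs.* Fix $Q\in\mathcal Q$ and apply Lemma 1. The toll of a move inside a protected interval is paid by at least $2H+1$ old couples and at most $2H+1$ new ones. Any other toll is paid by at most one new couple, and then, by Step 4, also by an old one. Finally, some old move is longer than $\ell/2$ and no new move is, so its positive toll is saved. The rematching strictly raises output, which proves the claim. ∎

### Proof of Corollary 1

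Any sequence of optimal matchings in these markets has a subsequence converging to an element of $\mathcal M(\mu,\mu)$. By Proposition 2, the continuous function $\min_i|x_i-y_i|$ has integral zero under every such limit. ∎

### Proof of Proposition 3

**(a)** Under the globally sorted matching, ranks are almost surely equal along edges in $P$ and sum to one along edges in $N$. Within a component, every rank therefore equals $U$ or $1-U$ for one uniform variable $U$. Reverse the attributes of the second kind. Since $U\ne1-U$ almost surely, exactly the edges in $N$ change sign. The assertions follow.

**(b)** The proof of Proposition 2 also applies when $d=1$. The quantile functions are strictly increasing on $(0,1)$, are continuous almost everywhere, and recover types from rank vectors almost surely.

Suppose that the rank matching is not serially sorted. In (G1), we may also require every step to be mapped into $\operatorname{supp}M$ by the quantile functions. Steps 1–5 then give a tie-free list of rank couples that is optimal for no function in $\mathcal Q$ and whose image lies in $\operatorname{supp}M$.

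Any matching close enough to $M$ contains couples whose firms, and whose workers, are ordered in every attribute as the list orders them in the corresponding component. For each component and side, choose a curve, strictly increasing in each coordinate, that sends the values in the list to these types. Compose a strictly $P,N$ modular output with the curves. By telescoping, its cross-differences are positive within a component and zero across components. The composition belongs to $\mathcal Q$, so the nearby matching is not optimal.

Conversely, apply the quantile functions to the lists constructed for Proposition 2(c). Their distributions converge to $M$. Apply the proof of Lemma 2 using one edge from each component, and replace the final term $x\cdot y$ by the sum of $x_iy_j$ over all edges. ∎

### Proof of Proposition 4

**Upper bound.** Pair each non-misfit firm with a worker of identical type, its twin. Following a firm to its assigned worker, and then to that worker's twin, decomposes an optimal matching into cycles and at most $k$ paths. Use the cost from Lemma 1. Cycles contain no opposite couples, because matching twins costs zero.

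Consider a path with couples $(z^r,z^{r+1})$, $0\le r<L$. For $a<b$, one can match firm $z^a$ with worker $z^b$ and all intermediate agents with their twins. Optimality gives
$$c(z^a,z^b)\ge\sum_{r=a}^{b-1}c(z^r,z^{r+1}).\tag{1}$$

Opposite couples have $2^d$ possible orientations. Fix one and reverse attributes so that $x<\zeta<y$ coordinatewise. Suppose that the path has $K+1$ such steps. Between them lie $K$ *returns*. Return $j$ runs from $e^j>\zeta$ to $s^j<\zeta$, has $n_j$ steps, and costs $R_j>0$.

Let $j<l$. By (1), $c(s^j,s^l)\ge c(s^j,e^{j+1})+R_l$. Each upward move from $s^j$ to $s^l$ is contained in the corresponding move from $s^j$ to $e^{j+1}$. Therefore
$$s_i^l<s_i^j\ \text{ and }\ c_i(s_i^j,s_i^l)\ge R_l/d\quad\text{for some }i.\tag{2}$$
Likewise, $c(e^j,e^l)\ge R_j+c(s^{l-1},e^l)$ gives
$$e_i^l<e_i^j\ \text{ and }\ c_i(e_i^j,e_i^l)\ge R_j/d\quad\text{for some }i.\tag{3}$$

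I now use a labelling argument in the style of Seidenberg (1959). Let $\alpha_i(j)$ be the largest number of non-overlapping downward moves in $[s_i^j,\zeta_i]$ that each cost at least $R_j/d$. Define $\beta_i(j)$ in the same way on $[\zeta_i,e_i^j]$. If $R_j\ge R_l$, then (2) gives $\alpha_i(l)>\alpha_i(j)$ for some $i$. If $R_j\le R_l$, then (3) gives $\beta_i(j)>\beta_i(l)$ for some $i$. The vectors $(\alpha(j),\beta(j))$ are therefore distinct.

Return $j$ traverses each move counted by $\alpha_i(j)$. It stops strictly inside at most $n_j-1$ of them. Each remaining move is contained in one of its steps, and there are at most $d$ of those because the return costs $R_j$. Hence $\alpha_i(j)\le n_j+d-1$, and the same holds for $\beta_i(j)$.

At most $(m+d)^{2d}$ returns can thus have $n_j\le m$, so
$$K\le(m+d)^{2d}+L/m.$$
Taking $m=\lceil L^{1/(2d+1)}\rceil$ gives $K+1=O_d(L^{2d/(2d+1)})$. Sum over orientations and paths. Concavity gives the bound $C_dk^{1/(2d+1)}n^{2d/(2d+1)}$.

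**Lower bound.** Condition (1) is also sufficient for a path to be optimal under a nonnegative cost. Indeed, let $A_a$ be the cost of its first $a$ steps. Then $c(z^a,z^b)\ge A_b-A_a$ for all $a,b$, with equality on the matched couples. Summing over any matching proves optimality, also when every agent is replicated $k$ times.

Put $q=\max\{1,2d-4\}$. For each integer $B\ge2$, I construct a path satisfying (1) with $O_d(B^{q+1})$ steps, of which at least $B^q-1$ are opposite for $\zeta=0$. Taking $B$ of order $(n/k)^{1/(q+1)}$ and replicating gives the result. When $n/k$ is bounded, $k$ replicas of one opposite couple suffice.

*Step 1: Words and blocks.* List the $K=B^q$ words in $\{1,\dots,B\}^q$ lexicographically, and identify each word $j$ with its position. The *level* of two words is the index of the first digit in which they differ. The *weight* $\pi(j)\in\{1,\dots,K\}$ is the position of $j$ in the lexicographic order with the comparison reversed in odd-numbered digits. Thus the earlier word is heavier at odd levels and lighter at even levels.

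A *block* $D$ consists of all words with a given, possibly empty, prefix. It is an interval in both orders. Let $\pi(D)$ be its largest weight, and put $\Lambda=3dK^2$.

*Step 2: Registers.* A *register* of depth $u$ gives distinct positions on an axis to the prefixes of length $u$. Each word takes the position of its prefix. Prefixes with the same parent, meaning the same first $u-1$ digits, are consecutive, with larger last digits lower. The top register $T_u$ lies in $(1,2)$ and places heavier parents higher. The bottom register $S_u$ lies in $(-2,-1)$ and places heavier parents lower.

The downward move between adjacent positions is a *barrier*. It belongs to the smallest block $D$ containing the words at both positions, and its toll is $\Lambda^{\pi(D)+1}$. Each block occupies consecutive positions, which gives two properties.

**(R1)** Let $j<l$ have smallest common block $D$. The move from the position of $j$ to that of $l$ contains a barrier of $D$ if their level is $u$. The same holds at odd levels below $u$ in $T_u$, and at even levels below $u$ in $S_u$.

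**(R2)** A barrier between the position of $j$ and zero belongs either to a block containing $j$ or to a block with $\pi(D)<\pi(j)$. Each register has at most $qB$ barriers of the first kind.

Attribute 2 carries $T_q$. Attribute 3, if present, carries $S_q$ and has the constant top position $1$. Each attribute $i\ge4$ carries $T_{2i-6}$ and $S_{2i-5}$.

*Step 3: Routes.* Let $\theta=1/(B+1)$ and $\gamma_j=j/(K+2)$. For word $j$, let $t$ be $\theta$ times its first digit, and let $p_j$ be its position in $T_q$. In the first two attributes, route $j$ follows
$$(1+\gamma_j,p_j)\to(6-t,p_j)\to(6-t,-4+t)\to(-3+t,-4+t)\to(-3+t,-1-t)\to(-1+\gamma_{j+1},-1-t).$$
Call these five sides north, east, south, west and last. The other attributes start at the top positions of $j$. On the north side, the route pauses when attribute 1 equals 3 and lowers attribute 3 to the bottom position of $j$. It pauses again when attribute 1 equals 4 and lowers attributes $4,\dots,d$ in turn in the same way.

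Place *stops* at the ends of all segments and at spacing less than $\theta$ along the five sides. Also stop at the midpoint of each crossed barrier whose block contains $j$. This takes $O_d(B)$ stops per route. A single step, called a *link*, joins the end of route $j$ to the start of route $j+1$. Each link is opposite.

On the grid generated by the stops, call the following moves *walls* and give each the toll $\Lambda^{K+1}$:

- in attribute 1, upward moves longer than 2, and moves in either direction with length at least $\theta$ outside $[-1,2]$;
- in attribute 2, downward moves with length at least $\theta$ below $0$, and upward moves with length at least $\theta$ below $-2$.

Moves that are neither barriers nor walls have toll zero. Links pay no toll. By (R2), following the stops of route $j$ costs at most $2dK\Lambda^{\pi(j)}$ in tolls. Add $\rho|x-y|^2$ to the cost, with $\rho>0$ so small that it contributes less than one over all routes and links. By Lemma 1, this cost comes from a function in $\mathcal Q$.

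Replace each route by a cheapest path between its endpoints that uses only its own stops, and join these paths by the links. Condition (1) holds within each route and for each link. The part of the path belonging to a block $D$ costs at most
$$2dK^2\Lambda^{\pi(D)}+1<\Lambda^{\pi(D)+1}.$$

*Step 4: No shortcuts between routes.* Let $z$ lie on route $j$ and $z'$ on route $l>j$, where $(z,z')$ is not a link. Let $D$ be their smallest common block. It suffices to show that $z\to z'$ contains a wall or a barrier of $D$. Any such step from the last side to the north or east side raises attribute 1 by more than 2, so it contains a wall.

Suppose first that the level is 1. Then the value of $t$ for $l$ exceeds that for $j$ by at least $\theta$. If $z$ is on the north side, (R1) supplies a barrier in attribute 2, because $z'_2\le p_l$. If $z$ is on the east, south or west side, all of route $l$ lies at least $\theta$ inward from that side, which gives a wall. If $z$ is on the last side and $z'$ is on the south, west or last side, attribute 2 falls by at least $\theta$ below zero, which again gives a wall.

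Now suppose that the level is at least 2, so $d\ge3$. Consider three sets of stops.

| Stops | Registers in which the stop has its word's position |
|---|---|
| North side, attribute 1 below 4 | $T_2,T_4,\dots,T_q$ |
| North side, attribute 1 above 3 | $T_q,S_q$ |
| All except north side with attribute 1 at most 4 | $S_u$ for odd $3\le u<q$, and $S_q$ |

In each row, (R1) covers every level from 2 to $q$. We are therefore done if $z$ and $z'$ belong to a common row. Otherwise, one of them lies on the north side with attribute 1 at most 4. Consider where the other lies.

- If it is on the north side, one of the two has attribute 1 at most 3 and the other at least 4. This gives a wall.
- If it is on the east or west side, attribute 1 gives a wall in either direction.
- If it is on the south side, attribute 2 gives a wall in either direction.
- If it is on the last side, attribute 2 gives a wall from north to last. The reverse direction was treated at the start of this step.

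Thus (1) holds. The path has $O_d(B^{q+1})$ steps and contains all $B^q-1$ links. ∎
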